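\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\newcommand{\bS}{\mathbf S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\fl}{flat}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\vol}{vol}
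\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}

\title{\textsf{The rectangle property in Eckstein-Ferris-Pennanen-Robinson duality:\\
a characterization, and generic linear operators\\ without paramonotonicity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bauschke, Moursi, and Singh proved that the saddle points of $0\in Ax+L^*BLx$ form the rectangle of primal and dual solutions when the maximally monotone operators $A$ and $B$ are paramonotone, and they asked for a characterization of this property. We characterize the triples $(A,L,B)$ that have it for all right-hand sides. We then show that, in Euclidean spaces, most of their theorem survives without any further assumption on $A$ and $B$. For every $L$ outside a set of codimension at least one, and for all right-hand sides simultaneously, the solution sets are closed, they satisfy the same orthogonality relation, and the set of saddle points is a rectangle unless it is one-dimensional. Both the codimension and the one-dimensional exception are sharp. The proof rests on an extension of the Ewald-Larman-Rogers theorem from convex surfaces to graphs of maximally monotone operators.
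\end{abstract}

\section{Introduction}

Our standing assumptions are that
\begin{equation}
\text{$X$ and $Y$ are nonzero real Hilbert spaces}
\end{equation}
and that
\begin{equation}
\text{$A\colon X\rightrightarrows X$ and $B\colon Y\rightrightarrows Y$ are maximally monotone.}
\end{equation}
We write $\cB$ for the space of continuous linear operators from $X$ to $Y$. Given $L\in\cB$ and a \emph{right-hand side} $(p,q)\in X\times Y$, the sets of \emph{primal} and \emph{dual solutions} are
\begin{align}
Z=Z(L,p,q)&:=\menge{x\in X}{p\in Ax+L^*B(Lx+q)},\\
K=K(L,p,q)&:=\menge{y\in Y}{q\in B^{-1}y-LA^{-1}(p-L^*y)},
\end{align}
and the set of \emph{saddle points} is
\begin{equation}
\bS=\bS(L,p,q):=\menge{(x,y)\in X\times Y}{(x,p-L^*y)\in\gra A\ \land\ (Lx+q,y)\in\gra B}.
\end{equation}
This is the duality of Eckstein and Ferris \cite{EF}, Pennanen \cite{Pen}, and Robinson \cite{Rob}, applied to the triple $(A-p,L,B(\cdot+q))$. One always has $\bS\subseteq Z\times K$. We say that $(L,p,q)$ has the \emph{rectangle property} if $\bS=Z\times K$. Our starting point is the following theorem.

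\begin{fact}[Bauschke-Moursi-Singh {\cite[Corollary~5.3]{BMS}}]\label{f:BMS}
If $A$ and $B$ are paramonotone, then, for every $(L,p,q)$, the sets $Z$ and $K$ are closed and convex, $\bS=Z\times K$, and
\begin{equation}\label{e:orth}
(LZ-LZ)\perp(K-K).
\end{equation}
\end{fact}

The result is stated in \cite{BMS} for $(p,q)=(0,0)$. The two forms are equivalent because paramonotonicity is preserved when a graph is translated. Without paramonotonicity, closedness, the rectangle property, and \eqref{e:orth} can all fail in $\RR^2$ (see Section~\ref{s:ex}). A characterization of the rectangle property is asked for in \cite[Remark~5.4]{BMS}.

\emph{The aim of this paper is to find out how much of Fact~\ref{f:BMS} depends on paramonotonicity.} We prove the following.
\begin{itemize}
\item For a given $L$, the rectangle property holds for all $(p,q)$ if and only if $L$ does not match certain directions of segments in $\gra A$ and $\gra B$ (Theorem~\ref{t:char}). It holds for all $(L,p,q)$ if and only if $A$ and $B$ are paramonotone, or $A$ is strictly monotone, or $B^{-1}$ is strictly monotone (Corollary~\ref{c:tri}).
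\item Our main result (Theorem~\ref{t:main}) concerns \emph{arbitrary} $A$ and $B$ on $\RR^n$ and $\RR^m$. For every $L$ outside a set of $\sigma$-finite $(mn-1)$-dimensional measure, and for \emph{every} $(p,q)$, the sets $Z$ and $K$ are closed, \eqref{e:orth} holds, and $\bS=Z\times K$ unless $\bS$, $Z$, and $K$ are all one-dimensional.
\item For almost every $L$, this last exception disappears if the directions in which paramonotonicity fails form null sets (Theorem~\ref{t:null}).
\item For a fixed right-hand side, the conclusions of the main result hold for generic $L$ in separable Hilbert spaces (Theorem~\ref{t:hilbert}).
\end{itemize}

For Attouch-Th\'era duality \cite{AT}, where $L=\Id$, Fact~\ref{f:BMS} is due to Bauschke, Bo\c{t}, Hare, and Moursi \cite{BBHM}. Alwadani's recent treatment \cite{Alw} also assumes that both operators are paramonotone. For fixed $L$ and separable spaces, Zaj\'{\i}\v{c}ek's theorem on monotone operators \cite{Zaj} shows that $\bS$ has at most one point for most $(p,q)$. This leaves out precisely the right-hand sides for which the rectangle property is in question. Results that are generic in the matrix and uniform in the data are known for some convex problems: see Schneider and Tardivel \cite{ST} for least squares with polyhedral norm penalties, and Ewald, Larman, and Rogers \cite{ELR} and Zalgaller \cite{Zal} for projections of convex bodies. Our key estimate adapts the packing method of \cite{ELR}. Its closest predecessor is the refinement by Fu, Pokorn\'y, and Rataj \cite[Theorem~A]{FPR}, which corresponds to the case of a normal cone operator.

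Section~\ref{s:flat} introduces flat and twisted directions, and Section~\ref{s:char} uses them to characterize the rectangle property. In Section~\ref{s:few}, we bound the size of the set of flat directions. The main result is proved in Section~\ref{s:main}, and its sharpness is discussed in Section~\ref{s:ex}. Section~\ref{s:hilbert} deals with infinite-dimensional spaces.

Unexplained notation is as in \cite{BC}. The closed unit ball is $\ball$, and $\cH^s$ is the $s$-dimensional Hausdorff (outer) measure.

\section{Flat and twisted directions}\label{s:flat}

In this section, $M$ is maximally monotone on a real Hilbert space $H$. We set
\begin{equation}
Q\colon H\times H\to\RR\colon(x,u)\mapsto\scal{x}{u},
\end{equation}
so that $Q(v-w)\ge0$ for all $v,w\in\gra M$. Two points $v_0=(x_0,u_0)$ and $v_1=(x_1,u_1)$ of $\gra M$, possibly equal, form a \emph{flat pair} if their \emph{difference} $v_1-v_0$ satisfies $Q(v_1-v_0)=0$. A flat pair is \emph{twisted} if at least one of its \emph{corners} $(x_1,u_0)$ and $(x_0,u_1)$ lies outside $\gra M$. We define the cones
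\begin{align}
\fl M&:=\menge{t(v_1-v_0)}{t>0,\ (v_0,v_1)\text{ is a flat pair}},\\
\tw M&:=\menge{t(v_1-v_0)}{t>0,\ (v_0,v_1)\text{ is a twisted pair}}.
\end{align}
Both components of an element of $\tw M$ are nonzero. By the definitions of paramonotonicity \cite{CIZ} and strict monotonicity,
\begin{subequations}\label{e:dict}
\begin{align}
\text{$M$ is paramonotone}&\iff\tw M=\varnothing,\\
\text{$M$ is strictly monotone}&\iff\fl M\subseteq\{0\}\times H,\\
\text{$M^{-1}$ is strictly monotone}&\iff\fl M\subseteq H\times\{0\}.
\end{align}
\end{subequations}
Item~(i) below is known; the argument goes back to Passty (see \cite[proof of Theorem~3.3]{BBHM}).

\begin{proposition}\label{p:shrink}
Let $(v_0,v_1)$ be a flat pair and let $\theta\in\left]0,1\right]$.
\begin{enumerate}
\item We have $[v_0,v_1]\subseteq\gra M$. In particular, $\theta(v_1-v_0)$ is the difference of a flat pair.
\item If $(v_0,v_1)$ is twisted, then $\theta(v_1-v_0)$ is the difference of a twisted pair.
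\end{enumerate}
\end{proposition}
\begin{proof}
(i): For $t\in[0,1]$ and $w\in\gra M$,
\[
Q\big((1-t)v_0+tv_1-w\big)=(1-t)Q(v_0-w)+tQ(v_1-w)-t(1-t)Q(v_1-v_0)\ge0.
\]
Now use maximality.

(ii): Exchanging the two points of a twisted pair gives a twisted pair with the opposite difference. We may therefore assume that $(x_1,u_0)\notin\gra M$. Write $v_1-v_0=(d,e)$ and $\varphi(s,t):=(x_0+sd,u_0+te)$, and set
\[
\Sigma:=\menge{(s,t)\in[0,1]^2}{\varphi(s,t)\in\gra M}.
\]
This set is compact. It is convex by (i), since $\scal de=0$. It contains $(0,0)$ and $(1,1)$ but not $(1,0)$. Hence $s-t$ attains its maximum $\lambda<1$ over $\Sigma$ at some $c\in\Sigma$. The points $(1-\theta)c$ and $(1-\theta)c+\theta(1,1)$ lie in $\Sigma$, and their images under $\varphi$ form a flat pair with difference $\theta(d,e)$. One of its corners is the image of $(1-\theta)c+\theta(1,0)\in[0,1]^2$. At this point $s-t=(1-\theta)\lambda+\theta>\lambda$, so the corner is not in $\gra M$.
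\end{proof}

We now connect these notions with saddle points.

\begin{fact}[{\cite[Corollaries~2.2 and~3.3]{BMS}}]\label{f:S}
The set $\bS$ is closed and convex, and its projections to $X$ and $Y$ are $Z$ and $K$. In particular, $Z$ and $K$ are convex.
\end{fact}

\begin{proposition}[{cf.\ \cite[Proposition~2.3]{BMS}}]\label{p:pairs}
Let $(x_0,y_0)$ and $(x_1,y_1)$ belong to $\bS(L,p,q)$, and set $(d,g):=(x_1-x_0,y_1-y_0)$. Then the points $(x_i,p-L^*y_i)$ form a flat pair of $A$ with difference $(d,-L^*g)$, and the points $(Lx_i+q,y_i)$ form a flat pair of $B$ with difference $(Ld,g)$. Moreover, $(x_1,y_0)$ and $(x_0,y_1)$ both belong to $\bS$ if and only if neither pair is twisted.
\end{proposition}
\begin{proof}
Monotonicity of $A$ and $B$ gives $-\scal{Ld}{g}\ge0$ and $\scal{Ld}{g}\ge0$, so both pairs are flat. By the definition of $\bS$, the inclusions $(x_1,y_0)\in\bS$ and $(x_0,y_1)\in\bS$ together say that all four corners lie in the respective graphs.
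\end{proof}

\section{Characterizing the rectangle property}\label{s:char}

We call $(d,g)\in X\times Y$ an \emph{obstruction} for $L\in\cB$ if
\begin{equation}\label{e:obs}
\big((d,-L^*g),(Ld,g)\big)\in(\tw A\times\fl B)\cup(\fl A\times\tw B).
\end{equation}
In this case $d\ne0$, $g\ne0$, and every positive multiple of $(d,g)$ is an obstruction too. The four cones in \eqref{e:obs} are determined by $A$ and $B$ separately, with no reference to solutions.

\begin{theorem}[characterization]\label{t:char}
Let $L\in\cB$. Then $(L,p,q)$ has the rectangle property for every $(p,q)\in X\times Y$ if and only if there is no obstruction for $L$.
\end{theorem}
\begin{proof}
``$\Leftarrow$'': Suppose that $\bS\neq Z\times K$ for some $(p,q)$. By Fact~\ref{f:S}, there are $(x_0,y_0)$ and $(x_1,y_1)$ in $\bS$ with $(x_1,y_0)\notin\bS$. By Proposition~\ref{p:pairs}, their difference is an obstruction.

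``$\Rightarrow$'': Let $(d,g)$ be an obstruction. After multiplying it by a small positive number, we obtain from Proposition~\ref{p:shrink} flat pairs
\[
(x,u),\ (x+d,u-L^*g)\ \text{ in }\gra A
\qquad\text{and}\qquad
(v,y),\ (v+Ld,y+g)\ \text{ in }\gra B,
\]
at least one of which is twisted. Set $p:=u+L^*y$ and $q:=v-Lx$. Then $(x,y)$ and $(x+d,y+g)$ lie in $\bS(L,p,q)$. By Proposition~\ref{p:pairs}, one of the points $(x+d,y)$ and $(x,y+g)$ of $Z\times K$ does not.
\end{proof}

\begin{remark}
An individual right-hand side may have the rectangle property even if there is an obstruction. Theorem~\ref{t:char} identifies the weakest sufficient condition on $(A,L,B)$ that is, like paramonotonicity, invariant under translations of the two graphs.
\end{remark}

\begin{corollary}\label{c:tri}
Every $(L,p,q)\in\cB\times X\times Y$ has the rectangle property if and only if at least one of the following holds:
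\begin{enumerate}
\item $A$ and $B$ are paramonotone.
\item $A$ is strictly monotone.
\item $B^{-1}$ is strictly monotone.
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{e:dict}, each condition rules out obstructions. Suppose that all three fail. Then there are $(d,e)\in\fl A$ with $d\ne0$ and $(f,g)\in\fl B$ with $g\neq0$ such that $(d,e)\in\tw A$ or $(f,g)\in\tw B$. Define
\[
L\colon x\mapsto\frac{\scal xd}{\|d\|^2}f-\frac{\scal xe}{\|g\|^2}g.
\]
Since $\scal de=\scal fg=0$, we get $Ld=f$ and $L^*g=-e$. Thus $(d,g)$ is an obstruction for $L$.
\end{proof}

\begin{corollary}
Fix $A$ and $L$. The rectangle property holds for all $(p,q)$ and all paramonotone $B$ if and only if $\tw A\cap(X\times\ran L^*)=\varnothing$. For $L=\Id$, this says that $A$ is paramonotone.
\end{corollary}
\begin{proof}
Sufficiency is clear from Theorem~\ref{t:char}. Conversely, if $(d,-L^*g)\in\tw A$, then $\scal{Ld}{g}=0$. Hence $(d,g)$ is an obstruction when $B$ is the normal cone operator of the subspace $\RR Ld$, which is paramonotone.
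\end{proof}

\section{Flat directions are scarce}\label{s:few}

In this section, we assume that
\begin{equation}
\text{$M$ is maximally monotone on $\RR^N$, where $N\geq 1$.}
\end{equation}
For $\rho>0$, we consider the compact set
\begin{equation}
F_\rho(M):=\menge{v_1-v_0}{v_0,v_1\in\gra M\cap\rho\ball,\ Q(v_1-v_0)=0}\subseteq\RR^{2N}.
\end{equation}
It lies in the cone $Q^{-1}(0)$, which has dimension $2N-1$. We show that its dimension is at most $N$, the dimension of $\gra M$. This is optimal, as $M=0$ shows.

\begin{theorem}\label{t:ELR}
There is a constant $\gamma_N$, depending only on $N$, such that for $0<\delta\le\rho$ the set $F_\rho(M)$ can be covered by at most $\gamma_N(\rho/\delta)^N$ sets of diameter at most $\delta$. In particular, $\cH^N(F_\rho(M))<+\infty$.
\end{theorem}
\begin{proof}
We may assume that $G:=\gra M\cap\rho\ball$ is nonempty. In the orthonormal coordinates $\xi=(x+u)/\sqrt2$ and $\eta=(x-u)/\sqrt2$ on $\RR^{2N}$, we have $Q=\frac12(\|\xi\|^2-\|\eta\|^2)$, and so $|Q(v)|\le\frac12\|v\|^2$. By Minty's theorem \cite[Theorem~21.1]{BC}, $\gra M$ is in these coordinates the graph $\eta=R\xi$ of a nonexpansive mapping $R\colon\RR^N\to\RR^N$. Set
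\[
T:=\menge{v\in2\rho\ball}{\dist(v,\gra M)\le5\delta}.
\]
Every point of $T$ satisfies $\|\xi\|\le2\rho$ and $\|\eta-R\xi\|\le10\delta$. If $\omega_N$ is the volume of the unit ball of $\RR^N$, then Fubini's theorem gives
\begin{equation}\label{e:tube}
\vol T\le\omega_N^2(20\rho\delta)^N.
\end{equation}

In the rest of the proof, a \emph{measure} is a finitely supported probability measure on $\gra M$. We write $[v]$ for the Dirac measure at $v$ and $b(\mu)$ for the barycentre of $\mu$. The expression
\[
I(\mu,\nu):=\iint Q(v-w)\,d\mu(v)\,d\nu(w)
\]
is symmetric, affine in each argument, and nonnegative by monotonicity. Expanding the quadratic form $Q$ yields
\begin{equation}\label{e:I}
I(\mu,\nu)=\tfrac12I(\mu,\mu)+\tfrac12I(\nu,\nu)+Q\big(b(\mu)-b(\nu)\big).
\end{equation}

Let $c\in G$ and $h\in\RR^{2N}$. A \emph{witness} for $h$ at $c$ is a measure $\mu$ supported in $G$ such that
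\[
I(\mu,[c])\le\delta^2\quad\text{and}\quad\|b(\mu)-c-h\|\le\delta.
\]
Let $D(c)$ be the set of all $h$ such that both $h$ and $-h$ have witnesses at $c$. This set is symmetric. It is convex, because we may take convex combinations of witnesses. Moreover,
\begin{equation}\label{e:D}
\delta\ball\subseteq D(c)\quad\text{and}\quad c+D(c)\subseteq2\rho\ball,
\end{equation}
where the first inclusion uses the witness $[c]$.

\medskip\noindent
\emph{Step 1: $c+D(c)\subseteq T$.}
Let $h\in D(c)$, let $\mu_\pm$ be witnesses for $\pm h$ at $c$, and set $\mu:=\frac12(\mu_++\mu_-)$. Then $\|b(\mu)-c\|\le\delta$, so \eqref{e:I} gives
\[
I(\mu,\mu)=2I(\mu,[c])-2Q(b(\mu)-c)\le3\delta^2.
\]
Since $I\ge0$, it follows that
\begin{equation}\label{e:12}
I(\mu_+,\mu_+)\le4I(\mu,\mu)\le12\delta^2.
\end{equation}
Let $w\in\gra M$ have the same $\xi$-coordinate as $b(\mu_+)$. By \eqref{e:I} and \eqref{e:12},
\[
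0\le I(\mu_+,[w])\le6\delta^2-\tfrac12\|b(\mu_+)-w\|^2.
\]
Hence $\|c+h-w\|\le(1+\sqrt{12})\delta\le5\delta$. Together with \eqref{e:D}, this shows that $c+h\in T$.

\medskip\noindent
\emph{Step 2: Let $c,c'\in G$ be such that $c+\frac12D(c)$ meets $c'+\frac12D(c')$. If $c'\pm a\in G$ and $Q(a)=0$, then $a\in33D(c)$.}
Write
\begin{equation}\label{e:meet}
c+\tfrac12h=c'+\tfrac12h',\quad\text{where $h\in D(c)$ and $h'\in D(c')$.}
\end{equation}
Let $\mu_\pm$ be witnesses for $\pm h$ at $c$, and let $\mu'_+$ be a witness for $h'$ at $c'$. Set $\alpha:=\frac12(\mu_++[c])$ and $\alpha':=\frac12(\mu'_++[c'])$. By \eqref{e:12},
\[
I(\alpha,\alpha)=\tfrac14I(\mu_+,\mu_+)+\tfrac12I(\mu_+,[c])\le\tfrac72\delta^2,
\]
and the same bound holds for $\alpha'$. By \eqref{e:meet}, $\|b(\alpha)-b(\alpha')\|\le\delta$. Thus \eqref{e:I} gives $I(\alpha,\alpha')\le4\delta^2$. Keeping two of the four nonnegative terms in the expansion of $4I(\alpha,\alpha')$, we obtain
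\begin{equation}\label{e:16}
I(\mu'_+,[c])+Q(c'-c)\le16\delta^2.
\end{equation}
Next, $Q(a)=0$ implies $Q(c'+a-c)+Q(c'-a-c)=2Q(c'-c)$. Both terms on the left are nonnegative, so
\begin{equation}\label{e:par}
Q(c'+a-c)\le2Q(c'-c).
\end{equation}
Now set $\nu:=\frac13\big([c'+a]+\mu'_++\mu_-\big)$. By \eqref{e:16} and \eqref{e:par},
\[
I(\nu,[c])\le\tfrac13(32\delta^2+\delta^2)=11\delta^2.
\]
By \eqref{e:meet}, $(c'+a)+(c'+h')+(c-h)=3c+a$, and therefore $\|b(\nu)-c-\frac13a\|\le\frac23\delta$. It follows that $\frac1{11}\nu+\frac{10}{11}[c]$ is a witness for $a/33$ at $c$. The same argument applies to $-a$. Hence $a\in33D(c)$.

\medskip\noindent
\emph{Step 3: packing.}
Choose a maximal family of points $c_i\in G$ such that the sets $c_i+\frac12D(c_i)$ are pairwise disjoint. It is finite by \eqref{e:D}. Let $(v_0,v_1)$ be a flat pair in $G$. Its midpoint $c'$ lies in $G$ by Proposition~\ref{p:shrink}(i), and $c'+\frac12D(c')$ meets some $c_i+\frac12D(c_i)$ by maximality. Step~2, with $a=\frac12(v_1-v_0)$, gives $v_1-v_0\in66D(c_i)$. By \eqref{e:D} and convexity,
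\[
F_\rho(M)+\delta\ball\subseteq\bigcup_i67D(c_i).
\]
Using disjointness, Step~1, and \eqref{e:tube}, we conclude that
\[
\vol\big(F_\rho(M)+\delta\ball\big)\le134^{2N}\sum_i\vol\big(c_i+\tfrac12D(c_i)\big)\le134^{2N}\omega_N^2(20\rho\delta)^N.
\]
Finally, take a maximal subset of $F_\rho(M)$ whose points are more than $\delta/2$ apart. The balls of radius $\delta/4$ about these points are disjoint and lie in $F_\rho(M)+\delta\ball$, so there are at most $\gamma_N(\rho/\delta)^N$ of them. The concentric balls of radius $\delta/2$ cover $F_\rho(M)$.
\end{proof}

\begin{remark}
The sets $c+\frac12D(c)$ are modelled on Macbeath's regions \cite{Mac}, and Steps~2 and~3 follow the use of those regions in \cite{ELR}. Here there is no convex surface to work with, and the nonnegativity of $I$ takes its place. As in \cite{FPR}, we bound covering numbers because, unlike Hausdorff measures, they behave well under products.
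\end{remark}

\section{Doing without paramonotonicity}\label{s:main}

In this section and the next, we assume that
\begin{equation}
X=\RR^n\quad\text{and}\quad Y=\RR^m,
\end{equation}
and we identify $\cB$ with $\RR^{mn}$ using the Frobenius norm. We need the following consequence of Eilenberg's inequality.

\begin{fact}[{\cite[Theorem~2.10.25]{Fed}}]\label{f:Eil}
Let $r,s\ge0$ be integers. There is a constant $\kappa$ such that, for every subset $\Gamma$ of a product of two Euclidean spaces and every $t>0$, the fibres $\Gamma(\zeta):=\menge{w}{(\zeta,w)\in\Gamma}$ satisfy
\[
\cH^s\menge{\zeta}{\cH^r(\Gamma(\zeta))\ge t}\le\kappa\, t^{-1}\cH^{r+s}(\Gamma).
\]
\end{fact}

For each integer $j\ge1$, let $\Gamma_j$ be the set of all $(L,d,g)\in\cB\times X\times Y$ such that
\begin{equation}
\|L\|\le j,\quad\|d\|\ge1/j,\quad\|g\|\ge1/j,\quad(d,-L^*g)\in F_j(A),\quad(Ld,g)\in F_j(B).
\end{equation}
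These sets are compact and increase with $j$. We write $\Gamma_j(L)\subseteq X\times Y$ for the fibre over $L$.

\begin{proposition}\label{p:fibre}
Let $s\in\bS(L,p,q)$, and let $\Delta\subseteq\bS(L,p,q)-s$ be compact and disjoint from $X\times\{0\}$ and $\{0\}\times Y$. Then $\Delta\subseteq\Gamma_j(L)$ for all large $j$.
\end{proposition}
\begin{proof}
On $\Delta$, the norms $\|d\|$ and $\|g\|$ are bounded away from $0$. The flat pairs that Proposition~\ref{p:pairs} associates with $s$ and $s+(d,g)$, for $(d,g)\in\Delta$, stay in a bounded set.
\end{proof}

\begin{proposition}\label{p:Gamma}
For each $j$ there is a constant $\beta_j$ such that, for all $E\subseteq X\times X$ and $E'\subseteq Y\times Y$,
\begin{subequations}
\begin{align}
\cH^{mn+1}\menge{(L,d,g)\in\Gamma_j}{(d,-L^*g)\in E}&\le\beta_j\cH^n(E),\label{e:GA}\\
\cH^{mn+1}\menge{(L,d,g)\in\Gamma_j}{(Ld,g)\in E'}&\le\beta_j\cH^m(E').\label{e:GB}
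\end{align}
\end{subequations}
In particular, $\cH^{mn+1}(\Gamma_j)<+\infty$.
\end{proposition}
\begin{proof}
All implied constants depend only on $j$, $m$, and $n$. Let $\delta\in\left]0,1\right]$, and let $U\subseteq X\times X$ and $U'\subseteq Y\times Y$ have diameter at most $\delta$. Consider the points $(L,d,g)\in\Gamma_j$ with $(d,-L^*g)\in U$ and $(Ld,g)\in U'$. If there are any, fix one of them, say $(L_0,d_0,g_0)$. Each of these points satisfies $\|d-d_0\|\le\delta$, $\|g-g_0\|\le\delta$, and
\[
\|(L-L_0)d_0\|\le\|Ld-L_0d_0\|+\|L(d-d_0)\|\le(1+j)\delta.
\]
Likewise, $\|(L-L_0)^*g_0\|\le(1+j)\delta$. Choose orthonormal bases of $X$ and $Y$ that begin with $d_0/\|d_0\|$ and $g_0/\|g_0\|$. Since $\|d_0\|,\|g_0\|\ge1/j$, the entries in the first row and first column of $L-L_0$ are $O(\delta)$. The other $(m-1)(n-1)$ entries are $O(1)$. Hence the points under consideration are covered by $O(\delta^{-(m-1)(n-1)})$ sets of diameter $O(\delta)$.

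By Theorem~\ref{t:ELR}, $F_j(B)$ is covered by $O(\delta^{-m})$ such sets $U'$. Since $m+(m-1)(n-1)=mn+1-n$, the set $\menge{(L,d,g)\in\Gamma_j}{(d,-L^*g)\in U}$ is covered by $O(\delta^{n-(mn+1)})$ sets of diameter $O(\delta)$. The $(mn+1)$th powers of their diameters add up to $O(\delta^n)$. Applying this to each member of an arbitrarily fine countable cover of $E$, we obtain \eqref{e:GA}.

Covering $F_j(A)$ instead of $F_j(B)$ gives \eqref{e:GB}. The last assertion follows from \eqref{e:GA} with $E=F_j(A)$ and Theorem~\ref{t:ELR}.
\end{proof}

We come to the main result. Nothing beyond maximal monotonicity is assumed of $A$ and $B$, and the exceptional set does not depend on $(p,q)$.

\begin{theorem}[main result]\label{t:main}
There is a set $\cE\subseteq\cB$, which is a countable union of compact sets of finite $\cH^{mn-1}$ measure and hence is Lebesgue null and meagre, such that the following hold for every $L\in\cB\smallsetminus\cE$ and every $(p,q)\in X\times Y$ with $\bS\ne\varnothing$:
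\begin{enumerate}
\item $Z$ and $K$ are closed and convex.
\item Exactly one of these alternatives occurs:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\bS=Z\times K$, and $Z$ or $K$ is a singleton;
\item $\bS\ne Z\times K$, and $\dim\bS=\dim Z=\dim K=1$.
\end{enumerate}
\item $(LZ-LZ)\perp(K-K)$; equivalently, $(Z-Z)\perp(L^*K-L^*K)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\cE_j$ be the set of all $L$ such that $\Gamma_j(L)$ contains a two-dimensional closed Euclidean disk of radius $1/j$, and set $\cE:=\bigcup_j\cE_j$. Such a disk is given by its centre and an orthonormal pair of vectors, so $\cE_j$ inherits compactness from $\Gamma_j$. Proposition~\ref{p:Gamma} and Fact~\ref{f:Eil}, with $(r,s)=(2,mn-1)$, give $\cH^{mn-1}(\cE_j)<+\infty$.

Let $L\notin\cE$, and let $(p,q)$ be such that $\bS\neq\varnothing$. If $Z$ or $K$ is a singleton, then $\bS=Z\times K$ by Fact~\ref{f:S}. In this case (i) follows because $\bS$ is closed and convex, and (iii) is trivial.

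Suppose now that neither is a singleton, and set $W:=\operatorname{span}(\bS-\bS)$. Then $W\cap(X\times\{0\})$ and $W\cap(\{0\}\times Y)$ are proper subspaces of $W$. Let $s$ be a point in the relative interior of $\bS$. Then $\bS-s$ contains a nonempty relatively open subset of $W$ that misses both subspaces. If $\dim W\ge2$, this subset contains a two-dimensional closed disk $\Delta$ of positive radius. Proposition~\ref{p:fibre} then shows that $L\in\cE_j$ for large $j$, a contradiction.

Hence $\dim W=1$. We can thus write $\bS=\menge{(x+td,y+tg)}{t\in\Theta}$, where $\Theta$ is a closed interval containing $[0,1]$, $d\ne0$, and $g\ne0$. The sets $Z=x+\Theta d$ and $K=y+\Theta g$ are closed, convex, and one-dimensional, which gives (i) and (ii)(b). Finally, $\scal{Ld}{g}=0$ by Proposition~\ref{p:pairs}, which gives (iii).
\end{proof}

Under the hypothesis of Fact~\ref{f:BMS}, alternative (b) is impossible. We obtain a stronger conclusion, which applies in particular to Fenchel-Rockafellar duality.

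\begin{corollary}[primal or dual uniqueness]\label{c:unique}
Suppose that $A$ and $B$ are paramonotone, and let $L\in\cB\smallsetminus\cE$. Then there is no right-hand side for which both $Z$ and $K$ have more than one point.
\end{corollary}

Much less than paramonotonicity is needed to exclude alternative (b) for almost every $L$. By \eqref{e:dict}, the three conditions in Corollary~\ref{c:tri} say that certain cones are empty. It suffices that these cones be null.

\begin{theorem}\label{t:null}
Suppose that one of the following holds:
\begin{enumerate}
\item $\cH^n(\tw A)=0$ and $\cH^m(\tw B)=0$.
\item $\cH^n\big(\fl A\smallsetminus(\{0\}\times X)\big)=0$.
\item $\cH^m\big(\fl B\smallsetminus(Y\times\{0\})\big)=0$.
\end{enumerate}
Then, for Lebesgue almost every $L\in\cB$, we have $\bS=Z\times K$ for all $(p,q)\in X\times Y$.
\end{theorem}
\begin{proof}
Let $\Gamma_j'$ be the set of all $(L,d,g)\in\Gamma_j$ such that $(d,g)$ is an obstruction for $L$. In each of the three cases, Proposition~\ref{p:Gamma} gives $\cH^{mn+1}(\Gamma_j')=0$. By Fact~\ref{f:Eil}, with $(r,s)=(1,mn)$, almost every $L$ satisfies $\cH^1(\Gamma'_j(L))=0$ for all $j$.

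Suppose that the rectangle property fails for such an $L$ and some $(p,q)$. As in the proof of Theorem~\ref{t:char}, two points of $\bS$ differ by an obstruction $(d,g)$. The segment $\Delta:=[\frac12,1]\cdot(d,g)$ consists of obstructions. By convexity of $\bS$ and Proposition~\ref{p:fibre}, it lies in $\Gamma_j'(L)$ for large $j$. This contradicts $\cH^1(\Gamma_j'(L))=0$.
\end{proof}

\begin{example}
Let $A$ be a monotone matrix that is not skew; it need not be paramonotone. Then $\fl A=\menge{(d,Ad)}{d\in\ker(A+A^*)}$ is a subspace of dimension less than $n$. Hence Theorem~\ref{t:null}(ii) applies, whatever $B$ is.
\end{example}

\section{Examples and sharpness}\label{s:ex}

Let $J\colon\RR^2\to\RR^2\colon(x_1,x_2)\mapsto(-x_2,x_1)$.

\begin{example}[alternative (b) cannot be dropped]
Let $n=1$, $m=2$, $A=0$, and $B=J$. For every $L$ we have $L^*JL=0$, and so $\bS(L,0,0)=\menge{(x,JLx)}{x\in\RR}$. For every $L\ne0$, this line is not a rectangle, even though $A$ is a subdifferential operator.
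\end{example}

The next example extends one by Eckstein and Ferris (see \cite[Example~1.1]{BMS}).

\begin{example}[the dimension $mn-1$ is optimal]
Let $m,n\ge2$, and write $X=\RR^2\times\RR^{n-2}$ and $Y=\RR^2\times\RR^{m-2}$. Set $A:=J\times N_{\{0\}}$ and $B:=(-J)\times0$, and let $L_0$ be the upper left $2\times2$ block of $L$. Since $L_0^*JL_0=(\det L_0)J$, we find
\[
\bS(L,0,0)=\menge{\big((x,0),(-JL_0x,0)\big)}{x\in\RR^2,\ (1-\det L_0)x=0}.
\]
If $\det L_0=1$, then $\bS$, $Z$, and $K$ are two-dimensional, and conclusions (ii) and (iii) of Theorem~\ref{t:main} both fail. Thus $\cE$ must contain the hypersurface $\menge{L}{\det L_0=1}$. In particular, a prescribed operator such as $\Id$ may well be exceptional.
\end{example}

Closedness can fail for exceptional $L$ too. The existence of a finite-dimensional example was raised in \cite[Remark~3.12]{BBHM}.

\begin{example}[$Z$ need not be closed]
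Let $X=Y=\RR^2$, $L=\Id$, $(p,q)=(0,0)$, and $B=N_U$, where $U:=\RR\times\{0\}$. Let $C:=\menge{w\in\RR^2}{w_1>0,\ w_1w_2\ge1}$, and let $R_U$ be the reflector in $U$. Since $R_UP_C$ is nonexpansive,
\[
\gra A:=\menge{(x,u)}{x-u=R_UP_C(x+u)}
\]
defines a maximally monotone operator. Now $(x,u)\in U\times U^\perp$ if and only if $x-u=R_U(x+u)$. Such a point therefore lies in $\gra A$ if and only if $x+u\in C$. Hence $Z=\left]0,+\infty\right[\times\{0\}$.
\end{example}

Finally, we note that Theorem~\ref{t:main} contains a classical theorem of convex geometry.

\begin{example}[shadow boundaries]
Let $C\subseteq\RR^n$ be nonempty, compact, and convex, and set $A:=N_C$ and $B:=N_{\{0\}}$. If $v$ is a boundary point of $L(C)$, then
\[
Z(L,0,-v)=C\cap L^{-1}v\quad\text{and}\quad K(L,0,-v)=-N_{L(C)}(v)\ne\{0\}.
\]
By Corollary~\ref{c:unique}, if $L\notin\cE$, then every boundary point of $L(C)$ has exactly one preimage in $C$. This is the theorem that almost all shadow boundaries are sharp, due to Ewald, Larman, and Rogers \cite{ELR} for $m=n-1$ and to Zalgaller \cite{Zal} in general.
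\end{example}

\section{Separable Hilbert spaces}\label{s:hilbert}

The volume estimates of Section~\ref{s:few} are not available in infinite dimensions, and we do not know whether uniformity in $(p,q)$ persists there. For a fixed right-hand side, we can adapt the covering argument of Zaj\'{\i}\v{c}ek \cite{Zaj}. A \emph{Lipschitz hypersurface} in $\cB$, which now carries the operator norm, is a set of the form $\menge{E+\psi(E)E_0}{E\in\ker\Lambda}$. Here $\Lambda$ is a continuous linear functional on $\cB$, $\Lambda(E_0)\ne0$, and $\psi\colon\ker\Lambda\to\RR$ is Lipschitz. Such a set is closed and nowhere dense.

\begin{theorem}\label{t:hilbert}
Suppose that $X$ and $Y$ are separable, and fix $(p,q)\in X\times Y$. Then, for every $L$ outside a countable union of Lipschitz hypersurfaces, $\bS$ is contained in $X\times\{0\}$, in $\{0\}\times Y$, or in a line through the origin. For these $L$, conclusions \textup{(i)--(iii)} of Theorem~\ref{t:main} hold whenever $\bS\neq\varnothing$.
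\end{theorem}
\begin{proof}
Write $\bS_L:=\bS(L,p,q)$. For $s=(x,y)$ and $s'=(x',y')$ in $X\times Y$, define
\[
\Lambda_{s,s'}\colon\cB\to\RR\colon E\mapsto\scal{Ex}{y'}-\scal{Ex'}{y}.
\]
This functional depends norm-continuously on $(s,s')$. If $s\in\bS_L$ and $s'\in\bS_{L'}$, then monotonicity of $A$ and $B$ gives
\begin{equation}\label{e:Lmono}
0\le\scal{x-x'}{(L')^*y'-L^*y}+\scal{Lx-L'x'}{y-y'}=\Lambda_{s,s'}(L'-L).
\end{equation}
By separability, the set $\menge{(s,s')}{\Lambda_{s,s'}\ne0}$ is covered by countably many open sets $U_0\times U_1$, each with a functional $\Lambda\ne0$ such that $\|\Lambda_{s,s'}-\Lambda\|\le\frac12\|\Lambda\|$ on $U_0\times U_1$. Fix one of them, and let $\mathcal D$ be the set of all $L$ such that $\bS_L$ meets both $U_0$ and $U_1$.

Let $L,L'\in\mathcal D$, and pick $s_i\in\bS_L\cap U_i$ and $s'_i\in\bS_{L'}\cap U_i$. By \eqref{e:Lmono}, $\Lambda_{s_0,s_1'}(L'-L)\ge0$ and $\Lambda_{s_0',s_1}(L-L')\ge0$. Hence
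\[
|\Lambda(L'-L)|\le\tfrac12\|\Lambda\|\,\|L'-L\|.
\]
Fix $E_0\in\cB$ with $\|E_0\|=1$ and $\Lambda(E_0)\ge\frac34\|\Lambda\|$, and write $L'-L=E+tE_0$ with $E\in\ker\Lambda$. Then $\frac34|t|\le\frac12(\|E\|+|t|)$, that is, $|t|\le2\|E\|$. So $\mathcal D$ is the graph of a real-valued Lipschitz function on a subset of $\ker\Lambda$. Extending this function to $\ker\Lambda$, we see that $\mathcal D$ lies in a Lipschitz hypersurface.

Now let $L$ lie outside these countably many hypersurfaces. Then $\Lambda_{s,s'}=0$ for all $s,s'\in\bS_L$. Testing on rank-one operators, we get
\[
(\forall a\in X)\quad\scal xa\,y'=\scal{x'}a\,y.
\]
Suppose that some $s=(x,y)\in\bS_L$ has $x\ne0$ and $y\ne0$. Taking $a=x$ shows that $y'=ty$ for some $t\in\RR$, and then $x'=tx$ follows. Thus $\bS_L\subseteq\RR s$. If there is no such $s$, then the convex set $\bS_L$ lies in $(X\times\{0\})\cup(\{0\}\times Y)$, and hence in one of these two subspaces.

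Consequently, if $\bS_L\ne\varnothing$, then $Z$ or $K$ is a singleton or $\dim\bS_L=1$. Conclusions (i)--(iii) now follow as in the proof of Theorem~\ref{t:main}.
\end{proof}

\end{document}
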